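\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_n}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{On Adversarial Examples Planted by Stealth Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stealth attack adds a neuron to an AI system, changing its response to one trigger and leaving it unchanged on a secret validation set. We ask how much robustness such an attack can destroy. If $k$ added ReLU neurons with positive gains must stay silent on $M$ unknown validation points, how close to most inputs can they place an adversarial example? We find the optimal distance, with its asymptotically exact constant, for every $k$. For data in the $n$-dimensional unit ball, one formula describes its decrease from the single-neuron value to the width, of order $1/n$, of the shell that holds the data. For standard Gaussian data the decrease stops early. The optimal distance saturates at $(\frac43\log M)^{3/4}n^{-1/4}$, which is reached when $\log k\sim\sqrt{n\log M/3}$. For covariance $\Sigma$, the dimension in this limit is replaced by $\tr\Sigma^{-2}$. No number of sigmoid neurons with positive gains, and no nonnegative convex attack of any depth, does better. In geometric terms, this is a sharp large-deviation counterpart of the reverse Gaussian isoperimetric inequality of Ball and Nazarov.
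\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(x,y)$ and $\|x\|$ are the Euclidean inner product and norm; for a matrix, $\|\cdot\|$ is the operator norm;
\item $\B$ is the closed unit ball of $\R^n$, $n\geq3$, $\Sph$ is its boundary, and $\nu$ is the equidistribution on $\Sph$;
\item $c(\alpha)$ is the $\nu$-measure of a spherical cap of angular radius $\alpha$, with $c(\alpha)=1$ for $\alpha\geq\pi$;
\item $U^\delta=\{x\in\R^n \mid \operatorname{dist}(x,U)<\delta\}$;
\item $\mathcal N(0,\Sigma)$ is the centered Gaussian law with covariance $\Sigma$, and $\bar\Phi$ is the standard normal upper tail;
\item $M$ is the size of the validation set, and $m=\log M$;
\item $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between two positive constants. Implied constants may depend on parameters that are held fixed.
\end{itemize}

\section{Background and Motivation}

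Adversarial examples are small changes of an input that alter a classifier's decision \cite{szegedy}. Tyukin, Higham and Gorban \cite{THG} studied them alongside a second threat, the \emph{stealth attack}, which changes the classifier itself. Their first theorem supposes that a class has bounded density in a ball, and that another label occurs near every point of the boundary of that ball. Most points of the class then have adversarial examples, because they lie in a thin shell. Their second theorem shows that one added neuron can control the response to a random trigger while escaping an exponentially large validation set.

Read together, these theorems raise a question. Can the attacker of the second create the hypothesis of the first? Such an attacker would put the wrong label next to almost every input at once, and the system would still reproduce all of its validation outputs exactly. We determine how close to the data this label can be put.

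Later work on stealth attacks places the trigger near one prescribed input \cite{feas} and treats language models \cite{edits}. Backdoors that can be activated from arbitrary inputs have been built using digital signatures, or by tampering with the randomness used in training \cite{GKVZ}. These results do not give the limits of an attack that only adds neurons of the kind used in \cite{THG}. For one neuron, the answer comes from concentration of measure: a cap of measure $1/M$ lies within about $\sqrt{2\log M/n}$ of most points of the sphere \cite{gilmer,shafahi}. But among sets of a given measure, a cap has the smallest neighborhoods. The attacker wants the largest, so the problem is one of \emph{reverse} isoperimetry.

The closest results of that type concern Gaussian perimeter. Ball \cite{ball} bounded the perimeter of any convex set by $4n^{1/4}$. Nazarov \cite{nazarov} showed, using random polytopes, that this order is attained, and found the order $(\tr\Sigma^{-2})^{1/4}$ for a general covariance. He also proved the bound $O(\sqrt{\log k})$ for polytopes with $k$ facets; see \cite{KOS}, and \cite{kane,livshyts} for other measures. For standard Gaussian data, these bounds say that the attacker's distance is at least of order $\max\{n^{-1/4},(\log 2k)^{-1/2}\}$. They give neither its growth with $M$ nor its constant. We obtain both, together with the number of neurons at which further neurons cease to help.

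\section{General Framework}

Let $\mathcal F:\mathcal X\to\R$ be the original system, where the feature space $\mathcal X$ is $\B$ or $\R^n$, and let $\mu$ be the distribution of the data. The attacker replaces $\mathcal F$ by $\mathcal F+\A$, where
\begin{equation}\label{eq:attack}
\A(x)=\sum_{j=1}^k D_j\,\mathrm{ReLU}\big((w_j,x)-b_j\big),\qquad D_j>0 .
\end{equation}
For $k=1$ this is the ReLU attack of \cite{THG}. Its \emph{active set} $U=\{x\in\mathcal X\mid \A(x)>0\}$ is the part of $\mathcal X$ covered by $k$ open half-spaces.

\begin{defn}
A point $x$ admits a planted $\delta$-adversarial example if $x\in U^\delta$.
\end{defn}

To explain the name, suppose that $\mathcal F$ is bounded and that the attacker's label is assigned when the output exceeds a threshold. Multiplying all gains by a common factor does not change $U$. As the factor grows, every point of $U$ eventually receives the attacker's label, while the outputs outside $U$ stay the same.

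\begin{problem}[Planting adversarial examples]\label{prob}\normalfont
Fix $\beta,\eta\in(0,1)$. Without seeing the validation set $\V$, the attacker must draw a random attack (\ref{eq:attack}) such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:goal}
\A=0\ \text{ on }\V\qquad\text{and}\qquad \mu(U^\delta)\geq1-\eta .
\end{equation}
When $\mathcal X=\B$, this is required for every $\V\subset\B$ with at most $M$ points, as in \cite{THG}. When $\mathcal X=\R^n$, the set $\V$ consists of $M$ independent samples from $\mu$. Let $\delta_k$ be the infimum of the radii $\delta$ achievable with at most $k$ neurons, and let $\delta_\infty=\inf_k\delta_k$.
\end{problem}

Two reductions will be used throughout. To solve Problem \ref{prob}, it suffices that each validation point be active with probability at most $\beta/(2M)$, and that $\mu(U^\delta)\geq1-\eta$ with probability at least $1-\beta/2$.

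Conversely, let $\mu_0=\nu$ if $\mathcal X=\B$, and $\mu_0=\mu$ otherwise. Test a solution on $M$ independent samples from $\mu_0$. Some realization of the attack must have both $\mu(U^\delta)\geq1-\eta$ and $(1-\mu_0(U))^M\geq1-\beta$. This realization satisfies
\begin{equation}\label{eq:real}
\mu(U^\delta)\geq1-\eta,\qquad \mu_0(U)\leq K/M,\qquad K=-\log(1-\beta).
\end{equation}

Section \ref{sec:ball} determines $\delta_k$ in the ball (Theorem \ref{thm:ball}). Section \ref{sec:gauss} determines $\delta_\infty$ for Gaussian data (Theorem \ref{thm:floor}), and then every $\delta_k$ in the isotropic case (Theorem \ref{thm:gauss}). Section \ref{sec:concl} discusses the consequences.

\section{Planted Adversarial Examples in the Unit Ball}\label{sec:ball}

We first bound the growth of a union of caps. Part (a) below is a spherical, integrated version of Nazarov's facet-by-facet argument \cite{KOS}, with a concavity step like that in \cite{kane}. Part (b) is the analogue of a classical fact about Euclidean balls.

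\begin{lem}\label{lem:caps}
Let $k$ open caps in $\Sph$ have centers $u_j$ and radii $\alpha_j\in(0,\pi/2)$, and let their union have measure $kc(\alpha)$.
\begin{itemize}
\item[(a)] If every radius is increased by $\phi>0$, the new union has measure at most $kc(\alpha+\phi)$.
\item[(b)] If every radius is multiplied by $\lambda\in[1,2]$, the measure of the union is multiplied by at most $\lambda^{n-1}$.
\end{itemize}
\end{lem}

{\it Proof of Lemma \ref{lem:caps}.}
Let $W_j$ consist of those $\theta\in\Sph$ for which $j$ is the first index minimizing $\angle(\theta,u_j)-\alpha_j$. Moving $\theta$ towards $u_j$ decreases the $j$th of these functions at unit speed, and the others at no more than unit speed. Hence $W_j$ is star-shaped about $u_j$. Let $R_j(v)$ be its extent in the tangent direction $v$, with $R_j=0$ if $W_j$ is empty. Put $q_j(v)=c(\min\{R_j(v),\alpha_j\})$. Polar coordinates give $\sum_j\E_v q_j(v)=kc(\alpha)$, where $v$ is uniform.

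(a) The enlarged union has measure
\[
\sum_j\E_v\,c(\min\{R_j(v),\alpha_j+\phi\})\leq\sum_j\E_v\, g(q_j(v)),\qquad g(q)=c(c^{-1}(q)+\phi).
\]
At $q=c(\psi)$, the derivative of $g$ is $(\cos\phi+\sin\phi\cot\psi)^{n-2}$ if $\psi+\phi<\pi$, and zero afterwards. So $g$ is concave, and Jensen's inequality bounds the sum by $kg(c(\alpha))$.

(b) Delete repeated caps. Let $p(t)$ be the measure of the union when the radii are $\alpha_j(t)=e^t\alpha_j$. The function $p$ is Lipschitz, and the boundaries of the caps are distinct for all but finitely many $t$. For such $t$, let $f_j$ be the fraction of the $j$th boundary that is not covered by the other caps. Almost every point of this part lies in the cell $W_j$ formed with the current radii, and so does the arc joining it to $u_j$. Thus $\sum_jf_jc(\alpha_j(t))\leq p(t)$. Since $\sin\psi/\psi$ decreases on $(0,\pi)$, we have $\psi c'(\psi)\leq(n-1)c(\psi)$. For almost every $t$, therefore,
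\[
p'(t)\leq\sum_jf_j\,\alpha_j(t)\,c'(\alpha_j(t))\leq(n-1)p(t).
\]
Integration proves the claim. $\square$

The answer will be expressed through the angle
\begin{equation}\label{eq:omega}
\omega_k=\arcsin\big(k^{-1/(n-1)}\big)-\arcsin\big((kM)^{-1/(n-1)}\big).
\end{equation}

\begin{lem}\label{lem:angle}
Let $n,M\to\infty$, with $k\geq1$ varying arbitrarily. If
\[
kMc(\alpha_-)\asymp1,\qquad kc(\alpha_+)\asymp1,\qquad 1-c(\alpha_+)\asymp1,
\]
then $\alpha_+-\alpha_-\sim\omega_k$. Moreover, $\omega_k\leq\omega_1$.
\end{lem}

{\it Proof of Lemma \ref{lem:angle}.}
Put $d=n-1$ and $Z=\int_0^\pi\sin^{n-2}\psi\,d\psi\asymp n^{-1/2}$. The derivative of $\sin^d\psi/\cos\psi$ is $(d+\tan^2\psi)\sin^{n-2}\psi$. So for $\alpha<\pi/2$ there is $\vartheta\in[0,1]$ with
\begin{equation}\label{eq:cap}
c(\alpha)=\frac{\sin^d\alpha}{Z\,(d+\vartheta\tan^2\alpha)\cos\alpha}.
\end{equation}
Let $a(s)=c^{-1}(e^{-s})$ and $b(s)=\arcsin e^{-s/d}$. Then $\omega_k=b(\log k)-b(\log k+m)$. The function $-b'=(\tan b)/d$ decreases, which gives $\omega_k\leq\omega_1$. Also $\cot^2b(s)=e^{2s/d}-1$, so
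\begin{equation}\label{eq:slow}
0\leq\frac{d}{ds}\log\cot^2b(s)\leq\frac2d+\frac1s .
\end{equation}

Let $n,s\to\infty$ and write $a=a(s)$. Under $\nu$, a coordinate multiplied by $\sqrt n$ tends to a standard normal variable, so $\sqrt n\cos a\to+\infty$. Define $\tilde s=-d\log\sin a\geq(d/2)\cos^2a$, so that $a=b(\tilde s)$. By (\ref{eq:cap}),
\[
s-\tilde s=O\big(\log(n\cos^2a)\big)=o(\min\{\tilde s,d\}),\qquad -a'(s)=\frac{c(a)}{c'(a)}\sim\frac{\tan a}{d}.
\]
Together with (\ref{eq:slow}), this gives $\cot a(s)\sim\cot b(s)$ and $a'(s)\sim b'(s)$, uniformly as $n,s\to\infty$.

Passing to a subsequence, we may assume that $k\to\infty$ or that $k$ is bounded. In the first case,
\[
\alpha_+-\alpha_-\sim\int_{\log k+O(1)}^{\log k+m+O(1)}|b'(s)|\,ds\sim\omega_k .
\]
Indeed, the changes of endpoints contribute $O(|b'(\log k)|)$, which is $o(\omega_k)$ by (\ref{eq:slow}) and $m\to\infty$. In the second case, both $\alpha_+$ and $b(\log k)$ equal $\pi/2+O(n^{-1/2})$, while $\cot\alpha_-\sim\cot b(\log k+m)\gg n^{-1/2}$. Taking arctangents proves the claim. $\square$

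\begin{thm}\label{thm:ball}
Consider Problem \ref{prob} with $\mathcal X=\B$, and let $n,M\to\infty$. The following hold uniformly in $k\geq1$.
\begin{itemize}
\item[(a)] For every distribution $\mu$ on $\Sph$,
\[
\delta_k\leq(1+o(1))\,2\sin(\omega_k/2),
\]
with asymptotic equality for $\mu=\nu$.
\item[(b)] If $\mu$ is the equidistribution in $\B$, then
\begin{equation}\label{eq:ball}
\delta_k\sim\sqrt{\frac{\log^2(1/\eta)}{n^2}+4\sin^2\frac{\omega_k}{2}} .
\end{equation}
\end{itemize}
\end{thm}

{\it Proof of Theorem \ref{thm:ball}.}
Write $\omega=\omega_k$ and $\ell=\log(1/\eta)$, and fix a small $\zeta>0$. If $\theta,y\in\Sph$ make an angle $\phi$, then
\begin{equation}\label{eq:chord}
\|r\theta-y\|^2=(1-r)^2+4r\sin^2(\phi/2).
\end{equation}

\emph{The attack.} Choose $\alpha_-$ with $kc(\alpha_-)=\beta/(2M)$. Draw $w_1,\dots,w_k$ independently from $\nu$, and set $b_j=\cos\alpha_->0$. Every point of $\B$ is active with probability at most $\beta/(2M)$.

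Fix $J$ with $\eta^{1+\zeta}+2e^{-J}/\beta\leq\eta$, and choose $\alpha_+$ with $c(\alpha_+)=1-e^{-J/k}$. A given direction is at an angle of at least $\alpha_+$ from all the $w_j$ with probability $e^{-J}$. By Markov's inequality, with probability at least $1-\beta/2$ the points with such directions have $\mu$-measure at most $2e^{-J}/\beta$. Every other direction is at an angle less than $\alpha_+-\alpha_-$ from $U\cap\Sph$, and $\alpha_+-\alpha_-\sim\omega$ by Lemma \ref{lem:angle}. This proves the upper bound in (a).

For (b), discard also the points with $1-\|x\|>(1+\zeta)\ell/n$. Their measure is at most $\eta^{1+\zeta}$. Apply (\ref{eq:chord}) and let $\zeta\to0$.

\emph{Preparation for the lower bounds.} Take a realization satisfying (\ref{eq:real}). For large $M$, the set $U$ is a union of at most $k$ solid caps
\[
U_j=\{y\in\B\mid(u_j,y)>\cos\alpha_j\},\qquad u_j\in\Sph,\quad 0<\alpha_j<\pi/2 .
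\]
For a direction $\theta$, write $\psi_j=\angle(\theta,u_j)$. For every fixed $q\in(0,1)$, Lemmas \ref{lem:caps}(a) and \ref{lem:angle} give
\begin{equation}\label{eq:impl}
\nu\{\theta\mid\psi_j<\alpha_j+\phi\text{ for some }j\}\geq q
\quad\Longrightarrow\quad\phi\geq(1-o(1))\,\omega .
\end{equation}
Each point of $U_j$ has height greater than $\cos\alpha_j$ along $u_j$, and is within $\sin\alpha_j$ of the axis through $u_j$. If $r\leq1$ and $r\sin\psi_j>\sin\alpha_j$, then $r\theta$ is both lower and farther from the axis. Its nearest point in $\overline{U_j}$ is then on the rim, and
\begin{equation}\label{eq:rim}
\operatorname{dist}(r\theta,U_j)^2=(1-r)^2+4r\sin^2\frac{\psi_j-\alpha_j}{2}.
\end{equation}

\emph{The sphere.} Suppose that $\nu(U^\delta)\geq q$ for a fixed $q>0$. We claim that $\delta\geq(1-o(1))2\sin(\omega/2)$, and we may assume $\delta<2\sin(\omega/2)$. Since $c(\alpha_j)\leq K/M$, Lemma \ref{lem:angle} with $k=1$ gives $\pi/2-\alpha_j\geq(1-o(1))\omega_1\geq\omega/2$. A point $\theta$ with $\psi_j\geq\pi-\alpha_j$ is therefore at distance at least $2\cos\alpha_j>\delta$ from $U_j$. When $\alpha_j<\psi_j<\pi-\alpha_j$, formula (\ref{eq:rim}) applies with $r=1$. So every $\theta\in U^\delta\cap\Sph$ has $\psi_j<\alpha_j+2\arcsin(\delta/2)$ for some $j$. Now (\ref{eq:impl}) proves the claim, and with it part (a).

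\emph{The ball.} Fix $L$ with $\eta^{1-\zeta}-e^{-L}>\eta$. The measure of the shell $(1-\zeta)\ell/n\leq1-\|x\|\leq L/n$ tends to $\eta^{1-\zeta}-e^{-L}$. Hence there are a fixed $q>0$ and a radius $r$ in this shell for which
\[
\Theta=\{\theta\in\Sph\mid r\theta\in U^\delta\}
\]
has $\nu(\Theta)\geq2q$. Pass to a subsequence on which $n\omega$ tends to infinity or is bounded. In the first case, $\Theta\subset U^{\delta+L/n}$, and the claim for the sphere gives the lower bound in (\ref{eq:ball}).

In the second case we may assume $\delta=O(1/n)$. If $r\theta\in U_j^\delta$, radial projection gives $\psi_j\leq\alpha_j+O(1/n)$. If also $r\sin\psi_j\leq\sin\alpha_j$, then
\[
\psi_j\leq(1+O(1/n))\,\alpha_j .
\]
For $\alpha_j>\pi/4$ this is immediate. For $\alpha_j\leq\pi/4$ it follows from $\psi_j\leq\pi/3$ and $\sin\psi_j-\sin\alpha_j\leq(1/r-1)\alpha_j$. By Lemma \ref{lem:caps}(b), these directions have total measure $O(1/M)$.

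The rest of $\Theta$ has measure at least $q$, and (\ref{eq:rim}) applies to it. In particular $\delta>1-r$. Define $\phi\in(0,\pi)$ by $\delta^2=(1-r)^2+4r\sin^2(\phi/2)$. Then (\ref{eq:impl}) gives $\phi\geq(1-o(1))\omega$. Since $1-r\geq(1-\zeta)\ell/n$ and $\zeta$ is arbitrary, (\ref{eq:ball}) follows. $\square$

\begin{rem}\normalfont
Formula (\ref{eq:ball}) joins the two mechanisms of \cite{THG}. When $\log(kM)=o(n)$,
\[
\omega_k\sim\frac{\sqrt{2\log(kM)}-\sqrt{2\log k}}{\sqrt n}.
\]
For example, halving the single-neuron radius takes $M^{9/16+o(1)}$ neurons. As $k\to\infty$, only the term $\log(1/\eta)/n$ remains. This is the width of the shell in Theorem 1 of \cite{THG}.
\end{rem}

\begin{rem}\normalfont
The attack in part (a) uses no information about $\mu$. For features normalized to the sphere, a concentrated data distribution therefore offers no protection against it.
\end{rem}

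\section{The Limit of Stealth Attacks on Gaussian Data}\label{sec:gauss}

Let $\mathcal X=\R^n$ and $\mu=\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Put
\[
H=\Sigma^{-1},\qquad N=\tr H^2 .
\]
Thus $N=n$ for standard Gaussian data.

The obstruction to the attack is the following. An input near an active half-space can be pushed into it by noise, and slightly noisy Gaussian data are hard to distinguish from clean data. So a planted example near most inputs forces the attack to fire on some clean inputs. The comparison of adversarial perturbations with noise is familiar from \cite{ford,cohen}. The next lemma makes it precise enough to retain the optimal constant.

\begin{lem}\label{lem:noise}
Let $U,G\subset\R^n$ be measurable, with $\mu(G)\geq q>0$. Let $\sigma>0$ and $\xi\sim\mathcal N(0,I)$. Suppose that measurable maps $y,z:G\to\R^n$ satisfy:
\begin{itemize}
\item[i)] the image of $\mu|_G$ under $z$ is at most $e^\Lambda\mu$;
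\item[ii)] $\|y(x)-x\|\leq\delta$ and $\|y(x)-z(x)\|\leq\rho\sigma$ for $x\in G$;
\item[iii)] $P(y(x)+\sigma\xi\in U)\geq1/2$ for $x\in G$.
\end{itemize}
Then, with $C_q$ depending only on $q$,
\begin{equation}\label{eq:noise}
\log\frac1{\mu(U)}\leq\Lambda+\frac{\rho^2}{2}+\frac{\sigma^4N}{4}+C_q\mathcal R,
\end{equation}
where
\[
\mathcal R=1+\rho+\sigma^2\sqrt N\big(1+\delta\sqrt{\|H\|}\big)+\delta^2\sigma^2\|H\|^2 .
\]
\end{lem}

{\it Proof of Lemma \ref{lem:noise}.}
Let $X$ have law $\mu$ and be independent of $\xi$. The law of $X_\sigma=X+\sigma\xi$ is $\mu_\sigma=e^{L}\mu$, where
\[
L(x)=\tfrac12(Qx,x)-\tfrac12\log\det(I+\sigma^2H),\qquad Q=\sigma^2H^2(I+\sigma^2H)^{-1}.
\]
Since $Q(\Sigma+\sigma^2I)=\sigma^2H$, and $t-\log(1+t)\leq t^2/2$ for $t\geq0$,
\[
\E L(X_\sigma)\leq\frac{\sigma^4N}{4},\qquad
\operatorname{Var}L(X_\sigma)=\frac{\sigma^4N}{2},\qquad
\E\|QX_\sigma\|^2\leq\sigma^4N\|H\| .
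\]
On the event $X\in G$, put $Y=y(X)+\sigma\xi$ and $v=(y(X)-z(X))/\sigma$. By ii),
\[
L(Y)\leq L(X_\sigma)+\delta\|QX_\sigma\|+\tfrac12\delta^2\sigma^2\|H\|^2 .
\]
By iii), the event $\{X\in G,\ Y\in U\}$ has probability at least $q/2$. Chebyshev's inequality now gives a constant $C=C(q)$ with the following property. If $L_0=\sigma^4N/4+C\mathcal R$ and $U_0=U\cap\{L\leq L_0\}$, then
\[
P\big(X\in G,\ Y\in U_0,\ (\xi,v)\leq C\rho\big)\geq q/4 .
\]
We have $Y=z(X)+\sigma(\xi+v)$. Given $X$, the density of the law of $\xi+v$ relative to $\mathcal N(0,I)$, evaluated at $\xi+v$, is $\exp((\xi,v)+\|v\|^2/2)$. Changing measure, and then using i), we obtain
\begin{align*}
q/4&\leq e^{C\rho+\rho^2/2}\,P\big(X\in G,\ z(X)+\sigma\xi\in U_0\big)\\
&\leq e^{C\rho+\rho^2/2+\Lambda}\,\mu_\sigma(U_0)
\leq e^{C\rho+\rho^2/2+\Lambda+L_0}\,\mu(U).
\end{align*}
Taking logarithms gives (\ref{eq:noise}). $\square$

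The lower bound in the next theorem applies to every continuous attack $\A\geq0$ such that
\begin{equation}\label{eq:reflect}
\A(y)\leq\A(y+v)+\A(y-v)\qquad\text{for all }y,v\in\R^n .
\end{equation}
Every nonnegative convex function has this property. So does every sum, with positive gains, of neurons whose activation is nonnegative and monotone. This includes the sigmoid attacks of \cite{THG}.

\begin{thm}\label{thm:floor}
Consider Problem \ref{prob} with $\mu=\mathcal N(0,\Sigma)$. Suppose that $M\to\infty$ and $\|H\|^2\log M=o(N)$. Then
\begin{equation}\label{eq:floor}
\delta_\infty\sim\Big(\frac43\log M\Big)^{3/4}\big(\tr\Sigma^{-2}\big)^{-1/4}.
\end{equation}
The lower bound remains valid for all continuous attacks $\A\geq0$ satisfying (\ref{eq:reflect}), and all tolerances $\varepsilon\geq0$, when (\ref{eq:goal}) is replaced by
\[
\A\leq\varepsilon\ \text{ on }\V\qquad\text{and}\qquad\mu\big(\{\A>2\varepsilon\}^\delta\big)\geq1-\eta .
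\]
\end{thm}

{\it Proof of Theorem \ref{thm:floor}.}
Let $\bar\delta$ be the right-hand side of (\ref{eq:floor}), and define $\sigma$ by $\sigma^4N=4m/3$. Then
\begin{equation}\label{eq:scales}
\bar\delta^2/\sigma^2=\bar\delta\sigma\sqrt N=4m/3,\qquad \sigma^2\|H\|\to0 .
\end{equation}
Fix $\zeta\in(0,1)$.

\emph{Lower bound.} Suppose that $\delta=(1-\zeta)\bar\delta$ is achievable. As in (\ref{eq:real}), there is a realization for which the sets $U=\{\A>\varepsilon\}$ and $G=\{\A>2\varepsilon\}^\delta$ satisfy $\mu(U)\leq K/M$ and $\mu(G)\geq1-\eta$.

Choose a dense sequence in the open set $\{\A>2\varepsilon\}$. For $x\in G$, let $y(x)$ be its first term at distance less than $\delta$ from $x$. By (\ref{eq:reflect}), at least one of $y(x)\pm\sigma\xi$ is in $U$, so condition iii) holds by symmetry. Apply Lemma \ref{lem:noise} with $z(x)=x$, $\Lambda=0$ and $\rho=\delta/\sigma$. By (\ref{eq:scales}), $\mathcal R=o(m)$. We obtain
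\[
m\leq\tfrac23(1-\zeta)^2m+\tfrac13m+o(m),
\]
which is impossible.

\emph{The attack.} We use the Poisson construction of max-stable processes \cite{dehaan}. Let the pairs $(w_j,b_j)$ form a Poisson process with intensity
\[
\mathcal N(0,\sigma^2H^2)(dw)\;e^{b-h}\,db ,
\]
where $h$ is chosen below. The mean number of neurons active at $x$ is $e^{\Gamma(x)-h}$, with $\Gamma(x)=\sigma^2\|Hx\|^2/2$. Under $\mu$, the function $\Gamma$ has mean $\bar\Gamma=\sigma^2\tr H/2$ and variance $\sigma^4N/2=O(m)$. By (\ref{eq:scales}),
\[
\log\int e^{\Gamma}d\mu=-\tfrac12\log\det(I-\sigma^2H)=\bar\Gamma+\tfrac13m+o(m).
\]
Choose $h$ so that $\int e^{\Gamma-h}d\mu=\beta/(2M)$. Each validation point is then active with probability at most $\beta/(2M)$, and $h=\bar\Gamma+\frac43m+o(m)$.

Let $\delta=(1+\zeta)\bar\delta$. The half-space of $(w,b)$ is at distance less than $\delta$ from $x$ exactly when $b<(w,x)+\delta\|w\|$. The number of such neurons is Poisson, with mean
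\[
\E_w e^{(w,x)+\delta\|w\|-h}
=e^{\Gamma(x)-h}\,\E_w e^{\delta\|w+\sigma^2H^2x\|}
\geq\exp\big(\Gamma(x)-h+\delta\,\E\|w\|\big).
\]
The last step uses Jensen's inequality and the symmetry of $w$. We have $\E\|w\|^2=\sigma^2N$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}\|w\|\leq\sigma^2\|H\|^2=o(\sigma^2N)$. Hence $\delta\,\E\|w\|\sim\frac43(1+\zeta)m$.

Outside a set of $\mu$-measure $o(1)$ we have $\Gamma\geq\bar\Gamma-m^{2/3}$, and there the Poisson mean is at least $\exp(\frac43\zeta m-o(m))$. It follows that $\E\mu(U^\delta)\to1$. So, eventually, $\mu(U^\delta)>1-\eta$ with probability greater than $1-\beta/2$.

Finally, only finitely many $b_j$ lie below any given level. Keep the $k$ neurons with the smallest $b_j$. By monotone convergence, the last conclusion still holds for a sufficiently large finite $k$. $\square$

\begin{rem}\normalfont
Theorem \ref{thm:floor} has a form that does not mention networks. Let $X$ be a standard Gaussian vector in $\R^n$. Let $f(x)=\sup_j((u_j,x)-b_j)$ be finite, with any number of unit vectors $u_j$ and any shifts $b_j$. For $n^{-1/4}\ll\delta\ll\sqrt n$,
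\[
P\big(f(X)>\operatorname{med}f(X)+\delta\big)\geq\exp\Big(-\big(\tfrac34+o(1)\big)(n\delta^4)^{1/3}\Big),
\]
and the constant $3/4$ is optimal. To see this, take $\eta=1/2$ and $\A=\mathrm{ReLU}(f-t)$, and note that $\{f>t\}^\delta=\{f>t-\delta\}$. Optimality follows from (\ref{eq:real}). This gives the thinnest possible upper tail for the supremum of a unit-variance Gaussian process of rank $n$.
\end{rem}

We now determine how the limit (\ref{eq:floor}) is approached. The attack used here is a random polytope of the type introduced in \cite{nazarov}.

\begin{thm}\label{thm:gauss}
Consider Problem \ref{prob} with $\mu=\mathcal N(0,I)$. Suppose that $M\to\infty$ and $\log M=o(n)$. Then, uniformly in $k\geq1$,
\begin{equation}\label{eq:gauss}
\delta_k\sim\sqrt{2\Big(\kappa+\log M+\frac{\kappa^2}{n}\Big)}-\sqrt{2\kappa},
\qquad
\kappa=\min\Big\{\log k,\sqrt{\frac{n\log M}{3}}\Big\}.
\end{equation}
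\end{thm}

{\it Proof of Theorem \ref{thm:gauss}.}
Let $\bar\delta$ be the claimed value, and put $t=\sqrt{2\kappa}$. Then
\begin{equation}\label{eq:quad}
t\bar\delta+\frac{\bar\delta^2}{2}=m+\frac{\kappa^2}{n},\qquad
\frac{t^4}{4n}=\frac{\kappa^2}{n}\leq\frac m3,\qquad t^2=o(n).
\end{equation}
Fix a small $\zeta>0$.

\emph{Lower bound.} If $\kappa=\sqrt{nm/3}$, then $\bar\delta\sim(4m/3)^{3/4}n^{-1/4}$ and Theorem \ref{thm:floor} applies. So let $\kappa=\log k$. We may assume $k\geq2$, since the claimed values for $k=1$ and $k=2$ are asymptotically equal.

Suppose that (\ref{eq:real}) holds with $\delta=(1-\zeta)\bar\delta$. Write $U=\{f>0\}$, where $f(x)=\max_j((u_j,x)-b_j)$ and the $u_j$ are unit vectors. Let $u(x)=u_j$ for the first index $j$ attaining the maximum. Put $q=(1-\eta)/2$ and $T=\sqrt{2\log(k/q)}=t+O(1)$. By the union bound, the set
\[
G=\{x\in U^\delta\mid (u_j,x)\leq T\text{ for all }j\}
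\]
has measure at least $q$. Define
\[
\sigma=\frac t{\sqrt n},\qquad \delta'=\min\Big\{\bar\delta,\frac{t^3}{n}\Big\},\qquad a=(1-\zeta)(\bar\delta-\delta'),
\]
and set $z(x)=x+au(x)$ and $y(x)=x+\delta u(x)$.

Moving along $u(x)$ preserves the first maximizing index. So $z$ translates each of the corresponding disjoint cells into itself. It is therefore injective and preserves Lebesgue measure. Comparing the Gaussian densities at $x$ and $z(x)$ gives condition i) of Lemma \ref{lem:noise} with
\[
\Lambda=aT+a^2/2=at+a^2/2+O(\sqrt m).
\]
Condition ii) holds with $\rho=(1-\zeta)\delta'/\sigma$. Condition iii) holds because $y(x)$ lies in a half-space contained in $U$.

By (\ref{eq:quad}), we have $\rho\leq\sigma^2\sqrt n=O(\sqrt m)$, $\sigma^2\sqrt n\,\delta=\sigma t\delta=o(m)$, and $\delta^2\sigma^2=o(m)$. Thus $\mathcal R=o(m)$. We also have $t\delta'\geq t^4/n-o(m)$. This is clear if $\delta'=t^3/n$. Otherwise $\bar\delta^2\leq t^6/n^2=o(m)$, and it follows from (\ref{eq:quad}). Since $\rho^2\leq(1-\zeta)t\delta'$, inequality (\ref{eq:noise}) yields
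\begin{align*}
m&\leq(1-\zeta)\Big(t\bar\delta+\frac{\bar\delta^2}{2}-\frac{t\delta'}{2}\Big)+\frac{\kappa^2}{n}+o(m)\\
&\leq(1-\zeta)\Big(m-\frac{\kappa^2}{n}\Big)+\frac{\kappa^2}{n}+o(m)
\leq m-\tfrac23\zeta m+o(m).
\end{align*}
This is a contradiction.

\emph{The attack.} Pass to a subsequence on which $\kappa=o(m)$ or $m=O(\kappa)$. In the first case $\bar\delta\sim\sqrt{2m}$. The single half-space $\{x_1>\sqrt{2\log(2M/\beta)}\}$ then suffices, with $\delta=\sqrt{2m}+O(1)$.

In the second case, draw $k_0=\lceil e^\kappa\rceil\leq k$ weights independently from $\nu$. Give them the common bias $s$ defined by $k_0\bar\Phi(s)=\beta/(2M)$. Each validation point is active with probability at most $\beta/(2M)$, and
\[
\log k_0=s^2/2+\log s-m+O(1),\qquad s^2\sim2(\kappa+m).
\]
For sufficiently small $\zeta$, define $\tau>0$ by $s^2-\tau^2=2(1+\zeta)(m+\kappa^2/n)$. Then $\tau^2=2\kappa-2\zeta m+o(\kappa)$, so $\tau\asymp s$. Moreover,
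\[
\delta:=s-\tau=\frac{s^2-\tau^2}{s+\tau}=(1+O(\zeta))\,\bar\delta .
\]
Fix $J$ so that the shell $|\|x\|^2-n|\leq J\sqrt n$ has measure at least $1-\eta/2$. For $x$ in this shell, let $p$ be the probability that one random weight satisfies $(w,x)>\tau$. By (\ref{eq:cap}),
\[
\log p=\frac{n-1}{2}\log\Big(1-\frac{\tau^2}{\|x\|^2}\Big)-\log\tau+O(1)
=-\frac{\tau^2}{2}-\frac{\tau^4}{4n}-\log\tau+o(m),
\]
because $\tau^2/\sqrt n=O(\sqrt m)$ and $\tau^6/n^2=o(m)$. Since $\tau^4/(4n)\leq\kappa^2/n+o(m)$, we obtain $\log(k_0p)\geq\zeta m-o(m)$. Therefore
\[
P(x\notin U^\delta)=(1-p)^{k_0}\to0
\]
uniformly on the shell. By Markov's inequality, $\mu(U^\delta)\geq1-\eta$ with probability tending to one. Letting $\zeta\to0$ finishes the proof. $\square$

\begin{rem}\normalfont
Rescale the sphere of Theorem \ref{thm:ball}(a) to radius $\sqrt n$, and let $\log M=o(n)$. Its optimal radius agrees with (\ref{eq:gauss}) while $\log k\ll\sqrt{n\log M}$. Beyond that range the spherical radius continues to decrease to zero, and the Gaussian radius stays at (\ref{eq:floor}). The lower limit is thus due to the small fluctuations of $\|x\|$. Normalizing the features removes it.
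\end{rem}

\begin{rem}\normalfont
The positivity of the gains matters. Three parallel ReLU neurons with gains proportional to $1,-2,1$ produce a bump supported on an arbitrarily thin slab. Sufficiently many such slabs, randomly shifted, achieve any radius $\delta>0$. In that construction the slabs are about $M$ times thinner than their spacing, so a response $\Delta$ needs slopes of order $M\Delta/\delta$. In the attack of Theorem \ref{thm:gauss}, a slope of $\Delta/\delta$ per neuron already gives that response within distance $2\delta$.
\end{rem}

\section{Conclusion}\label{sec:concl}

A stealth attack can supply almost every input with an adversarial example while leaving all validation outputs unchanged. We have determined the smallest radius at which $k$ ReLU neurons with positive gains can do this on the sphere, in the ball, and for standard Gaussian data.

On the sphere, enough neurons make the radius arbitrarily small. In the ball, they reduce it to the width of the shell containing the data. For Gaussian data there is a limit that grows as $(\log M)^{3/4}$, whatever the number of neurons. The relevant dimension in this limit is $\tr\Sigma^{-2}$, to which the directions of least variance contribute most. Concentration of the data, which \cite{THG} identifies as a route to robustness, therefore helps this attacker.

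The results are asymptotic, and the lower bounds that depend on $k$ are proved for zero validation tolerance. We have not determined how a positive tolerance changes the dependence on $k$, or the constant that replaces $4/3$ for non-Gaussian product distributions.

\end{document}
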